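# A Sharp Threshold at Factor 9/4 for Quantum Non-monotone Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative submodular function on $n$ items under a knapsack constraint, when the value oracle can be queried in superposition on arbitrary sets. Scale the costs to be at least $1$, let $B$ be the budget, and let $\rho$ be the ratio of the total cost to $B$. For every fixed $\epsilon>0$ we give a quantum algorithm, $\mathsf{QKA}$, with expected approximation factor $9/4+\epsilon$ and $\sqrt\rho\cdot\mathrm{polylog}(nB)$ queries.

Both parameters are essentially optimal. For every cost vector, any constant factor needs $\Omega(\sqrt\rho)$ queries. Any fixed factor below $9/4$ needs $\Omega(\sqrt n)$ queries on some instances with $\rho\le2$ and polynomially bounded integer costs. For monotone functions the same statements hold with $2$ in place of $9/4$.

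The algorithm combines (1) a quantum sieve that collects many interacting items at once with (2) a rounding in which the sieve's random padding and one expensive item share the same part of the budget.

## 1 Introduction

An instance of Submodular Maximization under a Knapsack constraint ($\mathsf{SMK}$) consists of a set $V$ of $n$ items, a non-negative submodular function $f$ on $V$, costs $c(e)$ and a budget $B$. The task is to maximize $f(S)$ subject to $c(S)\le B$. The function need not be monotone, and algorithms are compared by how often they evaluate it.

Pham, Tran, Ha and Thai [1] showed that $O_\epsilon(n)$ queries give a factor of $4+\epsilon$. Classically the query count cannot fall much further. Constant factors can require $\Omega(n/\log n)$ queries even when the budget is a fixed fraction of the total cost [2].

That bound does not apply to quantum algorithms. Jiang et al. [3] obtained large speedups for unconstrained maximization and for monotone functions with unit costs. Their results do not cover unequal costs or constrained non-monotone objectives. We therefore ask: *how many quantum queries does non-monotone $\mathsf{SMK}$ need, and what is the best factor available at that cost?*

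| Reference | Factor | Queries | Model |
|---|---|---|---|
| [1] ($\mathsf{RLA}$) | $4+\epsilon$ | $O_\epsilon(n)$ | Randomized |
| [4] | $4+\epsilon$ | $O_\epsilon(n)$ | Deterministic |
| [5] | $9/4+\epsilon$ | $n^{O_\epsilon(1)}$ | Randomized |
| [6] | $2.155+\epsilon$ | $n^{O_\epsilon(1)}$ | Randomized |
| [3] (monotone, unit costs) | $\frac e{e-1}+\epsilon$ | $\tilde O_\epsilon(\min\{\sqrt n,\rho\})$ | Quantum |
| **$\mathsf{QKA}$ (Theorem 3)** | $9/4+\epsilon$ | $\tilde O_\epsilon(\sqrt\rho)$ | Quantum |
| **Theorem 4** (every cost vector) | any constant | $\Omega(\sqrt\rho)$ | Quantum |
| **Theorem 5** (some costs with $\rho\le2$) | below $9/4$ | $\Omega(\sqrt n)$ | Quantum |

*Table 1: Bounds for $\mathsf{SMK}$. Here $\rho=c(V)/B\le n$, and $\tilde O$ hides powers of $\log(nB)$.*

**Our Contributions.** We answer both parts of the question, up to logarithmic factors and an arbitrary fixed $\epsilon$. The cost of a constant-factor approximation is $\sqrt\rho$, and the best factor guaranteed at this cost is $9/4$.

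In particular, for bounded $\rho$ and polynomially bounded $B$, polylogarithmically many queries give the factor $9/4+\epsilon$, while $9/4-\epsilon$ can require $\Omega(\sqrt n)$. Bounded $\rho$ is a natural regime: the experiments of [1] all have $\rho\le50$. Since polynomially many queries beat $9/4$ [6], this threshold differs from the approximability threshold of $\mathsf{SMK}$.

The threshold comes from a case that [1] treats separately, in which one optimal item takes nearly the whole budget. Our quantum tests see an item's gain only on top of a random set, which we call *padding*. The padding may be valuable, but it does not fit beside the expensive item. Our rounding uses each of the two with probability $1/2$ and never both. Theorem 5 shows that the resulting loss is unavoidable.

We count only queries, we query infeasible sets, and the dependence on $\epsilon$ is large.

**Paper Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms, Section 5 proves the lower bounds, and Section 6 concludes. Deferred proofs are in the Appendix.

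## 2 Related Works

**Classical algorithms.** With linearly many queries, [1] obtained the factors $6+\epsilon$ deterministically and $4+\epsilon$ with randomness. Liu and Zhang [4] matched the latter deterministically. With polynomially many queries, Aggarwal and Lu [5] reached $9/4+\epsilon$, and Aggarwal and Du [6] reached $1+2/\sqrt3+\epsilon$.

We use several classical ideas. The map $x\mapsto x/(1+x)$ and its $9/4$ inequality are due to [5]. Our Lemma 3 is a variant in which whole groups of coordinates move together. Threshold greedy is from [7], and accepting each offer with a coin follows [8] and $\mathsf{RLA}$ [1]. Guessing a gain and taking a cheapest item that attains it follows [9].

**Quantum algorithms.** The closest work is [3]. Besides the result in Table 1, it gives the factor $2+\epsilon$ without constraints in $O_\epsilon(\log n)$ queries. Reading many derivatives from one phase state goes back to Jordan [10], and we claim no novelty for that primitive. Our sieve uses the quantum Zeno effect, as do bomb-testing algorithms [11]. Lemma 8 extends a calculation that Regev and Schiff [12] used for a lower bound.

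**Lower bounds.** We use the hybrid method [13]. The instance in Theorem 5 combines the hidden cut of [14] with the hidden item of [15], in a product form similar to that of [16].

## 3 Preliminaries

We assume $1\le c(e)\le B$ for all $e$, and $\rho\ge1$ (otherwise lower $B$ to $c(V)$). Let $O$ be an optimal solution and $\mathsf{opt}=f(O)$. A query maps $|S,y\rangle$ to $|S,y\oplus f(S)\rangle$, with values encoded exactly. An algorithm has factor $\alpha$ if its output $S$ is feasible and $\mathbb E f(S)\ge\mathsf{opt}/\alpha$.

We write $g(X|T)=g(X\cup T)-g(T)$ and $\partial_eg(T)=g(T+e)-g(T-e)$. Submodularity means that $\partial_eg(T)$ is nonincreasing in $T$. Let $x^\pm=\max\{\pm x,0\}$. A *$q$-sample* $X(q)$ contains each item of $X$ independently with probability $q$. The multilinear extension of $g$ at $z$ is the expected value of $g$ on a $z$-sample.

The accuracy $\epsilon$ is a small constant with $1/\epsilon$ integral. We take $n$ large in terms of $\epsilon$, since bounded instances can be solved by enumeration. "Polylog" means $C_\epsilon\log^Cn$ with $C$ absolute. A quantity is *negligible* if enlarging constants in the algorithm makes it smaller than any fixed power of $1/n$. We fix
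$$\gamma=\epsilon^3,\qquad m=\epsilon^{-4},\qquad \zeta=\epsilon/(16m^2),\qquad \xi=\epsilon\zeta,\qquad I=\lceil3\log_2n\rceil .$$

We use three elementary facts. First, every non-negative submodular $g$ satisfies
$$\sum_{e\in T}\partial_eg(T)^+\le g(T),\qquad \sum_{e\notin T}\partial_eg(T)^-\le g(T).\tag{1}$$
To see this, remove or add all contributing items at once. Second, packing $T$ into feasible sets gives
$$f(T)\le(1+2c(T)/B)\,\mathsf{opt}.\tag{2}$$
Third, $X(q)$ can be coupled to contain $\kappa$ independent copies of $X(q/\kappa)$. So for a family $\mathcal P$ closed under subsets,
$$\Pr[X(q)\in\mathcal P]\ge s\ \Longrightarrow\ \Pr[X(q/\kappa)\notin\mathcal P]\le\ln(1/s)/\kappa.\tag{3}$$

**Lemma 1** ([17]). *If $g$ is non-negative and submodular, and a random set $X$ contains each item with probability at most $q$, then $\mathbb E g(K\cup X)\ge(1-q)g(K)$ for every fixed $K$.*

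Replacing $X$ by $\emptyset$ whenever $g(X|K)\ge0$ gives
$$\mathbb E\,g(X|K)^-\le q\,g(K).\tag{4}$$

**Lemma 2** (Phase test). *Prepare $\bigotimes_e(\sqrt{1-z_e}\,|0\rangle+\sqrt{z_e}\,|1\rangle)$ and multiply each basis state $|T\rangle$ by $\exp(i\omega g(T\cap S))$. This takes two queries to $g$. For $e\in S$, the Pauli-$Y$ measurement of qubit $e$ has mean $2\sqrt{z_e(1-z_e)}\;\mathbb E\sin(\omega\,\partial_eg(S(z)))$.*

*Proof.* Given the other qubits in the computational basis, the relative phase of qubit $e$ is $\omega\,\partial_eg(T\cap S)$. ∎

We also use the following published results.

- **Minimum finding [18].** A minimum of $s$ values can be found with $O(\sqrt s\log n)$ evaluations and negligible error.
- **Amplitude amplification [19].** Suppose a procedure recognizes its own success and succeeds with probability at least $s$. Then $O(1/\sqrt s)$ runs of it and its inverse give constant success probability.
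- **Diagonal AdaGrad [20].** On a compact convex $\mathcal X\subseteq[0,1]^W$, it chooses $x_i\in\mathcal X$ before seeing an arbitrary vector $v_i$. It guarantees $\sum_i\langle v_i,o-x_i\rangle\le2\sum_e(\sum_iv_{i,e}^2)^{1/2}$ for all $o\in\mathcal X$.
- **Random sets [14].** $\mathbb Ef(V(1/2))\ge\frac14\max f$.

## 4 Proposed Algorithms

We present four algorithms. $\mathsf{QDA}$ optimizes over a pool of items whose total cost is comparable to the budget. The sieve $\mathsf{QS}$ finds items of large gain, and $\mathsf{QTG}$ uses it to build such a pool. $\mathsf{QKA}$ combines them.

### 4.1 $\mathsf{QDA}$ Algorithm

Let $\Phi\ge0$ be smooth on $[0,1]^W$ with a coordinatewise nonincreasing gradient. For $x\in[0,1]^W$ put $y_e=x_e/(1+x_e)$. Group the coordinates by the value of $x_e$, and order the groups by increasing $x_e(1-x_e)$.

The path $z^-$ starts at $\mathbf 0$ and moves the groups to their values in $y$, one group after another, each linearly in unit time. The path $z^+$ does the same from $\mathbf 1$. Integrating over the time during which $e$ moves, define
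$$a_e=\int\partial_e\Phi(z^-),\qquad b_e=-\int\partial_e\Phi(z^+),\qquad v_e(x)=(1-y_e)a_e-y_eb_e .$$

**Lemma 3** (after [5]). *For every $o\in\{0,1\}^W$,*
$$\Phi(o)+\Phi(\mathbf0)\le\tfrac94\Phi(y)+\langle v(x),o-x\rangle .$$
*If $\Phi$ is monotone, $9/4$ can be replaced by $2$.*

Now let $G:2^W\to[0,M]$ be submodular with multilinear extension $F$, where $M$ is known. Let $\eta$ be a small constant with $1/\eta$ integral.

**Lemma 4.** *There are weights $u_e$ with $\sum_eu_e\le5M/\eta$ such that $|\partial_eF|\le u_e$ on $[\eta,1-\eta]^W$. For any given distribution of $z$ on this box, polylog queries estimate all the numbers $\mathbb E\,\partial_eF(z)$ within $\eta^2u_e$, with negligible failure probability.*

> **Algorithm 1: $\mathsf{QDA}(G,b_0)$, Quantum Dense Approximation**
> 1. Let $\Phi(z)=F(\eta\mathbf1+(1-2\eta)z)$ and $\mathcal X=\{x\in[0,1]^W:\langle c,x\rangle\le b_0\}$.
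> 2. Run AdaGrad on $\mathcal X$ for $\eta^{-4}$ rounds. In round $i$, round $x_i$ down to multiples of $\eta^2$, obtaining $\bar x_i$, and feed back an estimate of $v(\bar x_i)$.
> 3. For a uniformly random $i$, return $z=\eta\mathbf1+(1-2\eta)\,\bar x_i/(1+\bar x_i)$.

**Theorem 1.** *$\mathsf{QDA}$ makes polylog queries, and $\langle c,z\rangle\le b_0+\eta c(W)$. For every $o\subseteq W$ with $c(o)\le b_0$,*
$$\tfrac94\,\mathbb EF(z)\ge G(o)+G(\emptyset)-O(\eta M).$$
*If $G$ is monotone, $9/4$ can be replaced by $2$.*

*Proof.* The cost bound follows from $\bar x_i/(1+\bar x_i)\le x_i$. On each of the $O(\eta^{-2})$ groups, $v(\bar x_i)$ is an average of gradients of $\Phi$, so Lemma 4 estimates it.

Average Lemma 3 over the rounds. Rounding, estimation and regret each contribute $O(\eta^2\sum_eu_e)=O(\eta M)$. Lemma 1, applied to added items and to removed items, gives $\Phi(o)\ge(1-2\eta)G(o)$ and $\Phi(\mathbf0)\ge(1-\eta)G(\emptyset)$. ∎

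### 4.2 $\mathsf{QS}$ Algorithm

Here $g$ is non-negative and submodular on $V'\subseteq V$, and we search a set $N\subseteq V'$ for items of gain above $a$. We are given a margin $\Delta\le a$ with $a,\max g\le n^3\Delta$, and a number of rounds $\tau\le n$. Put $\theta=\pi/(2\tau)$ and $p=\sin^2\theta$.

Every searched item has a qubit that slowly rotates from "absent" to "present". Items of low gain are reset in every round, so only a $p$-sample of them is ever present. An undisturbed item becomes present after $\tau$ rounds.

**Scores.** Let $1/\nu=\lceil C\ln n\rceil$ for a large constant $C$, and put $\lambda=\nu^3$ and $L=\nu^{-8}$. With $\bar a=a+\Delta/2$, $d_1=\Delta/100$ and $d_2=n^4\Delta$, define
$$\chi(x)=\frac12+\frac1\pi\Big(\arctan\frac{x-\bar a}{d_1}-\arctan\frac{x-\bar a}{d_2}\Big)=\frac12+\frac\ell\pi\,\mathbb E_\omega\sin(\omega(x-\bar a)).$$
Here $\ell=\ln(d_2/d_1)$, and $\omega>0$ has density $(e^{-d_1\omega}-e^{-d_2\omega})/(\ell\omega)$. We have $\mathbb E\omega\le100/\Delta$ and $0\le\chi\le1$. On the range of possible gains, $\chi(x)\le0.01$ for $x\le a$, and $\chi(x)\ge0.99$ for $x\ge a+\Delta$.

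To *score a batch* $S$, run $L$ independent phase tests for the function $g(T)-\bar a|T|$. Test $j$ uses a fresh $\omega_j$ and sets every $z_e$ to a fresh uniform $\mu_j\in[\lambda,2\lambda]$. If $Y_{e,j}$ is the outcome on qubit $e$, the score of $e\in S$ is
$$\frac12+\frac{\ell}{\pi L}\sum_j\frac{Y_{e,j}}{2\sqrt{\mu_j(1-\mu_j)}} .$$
By Lemma 2 and Hoeffding's inequality, the score is within $\nu/2$ of $\mathbb E\chi(\partial_eg(S(\mu)))$, except with negligible probability.

> **Algorithm 2: $\mathsf{QS}(R,H)$, Quantum Sieve, for disjoint $R,H\subseteq N$**
> 1. Give every item of $R\cup H$ a qubit $|0\rangle$, meaning absent. Give every $o\in R$ an *activity* $\alpha_o$, uniform in $\{2^0,2^{-1},\dots,2^{-1/\nu}\}$.
> 2. Repeat $\tau$ times:
>    - (a) Rotate every qubit by $\theta$. Each $o\in R$ is active with probability $\alpha_o$, and items of $H$ are always active. The batch consists of the present active items.
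>    - (b) For $e\in H$, draw a cutoff $\beta_e=\frac14+\nu\cdot\mathrm{Exp}(1)$. Coherently score the batch, flag its items $e\in H$ of score below $\beta_e$, and undo the scoring. With probability $1/2$, use the complex conjugate of this circuit instead.
>    - (c) Measure the flags, reset the flagged items to $|0\rangle$, and discard the test qubits.
> 3. Measure, and return the present items of $H$.

The difficulty is that the test of a borderline item may reveal whether another item is present, which would stop that item's rotation. The *helpers* $R$ control this leakage.

For the analysis, fix any $U\subseteq V'$ that contains every $e\in N$ with $g(e|\emptyset)>a$. Let $D$ be a $p$-sample of $V'\setminus U$, and let $\psi(x)=\min\{1,(x-a-\Delta)^+/\Delta\}$. For $e\in U$ and $Q\subseteq U$, put
$$w_e(Q)=g(e|\emptyset)^++\mathbb E_D\,\partial_eg(Q\cup D)^-,\qquad s_e(Q)=\mathbb E_D\,\psi(\partial_eg(Q\cup D)).$$
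Call $e$ *safe for $Q$* if $s_e(Q)\ge0.9$. For $o\notin R\cup H$, let $\delta_o(R,H)$ be the total variation distance between $\mathsf{QS}(R,H+o)$ and $\mathsf{QS}(R,H)+o$. When it is small, the sieve finds $o$ and the rest of the output is unaffected.

**Lemma 5.** *If $R\cup(H\cap U)\subseteq Q\subseteq U$, then up to a negligible term*
$$\sum_{o\in R\text{ safe for }Q}\delta_o(R-o,H)\le\mathrm{polylog}\cdot\Big(\frac{|R|}\Delta\sum_{e\in H\cap U}w_e(Q)\Big)^{1/2}.$$

Thus the sieve works when the helpers resemble the sought items and outnumber them. We obtain such helpers by repeated doubling. Let $\mathcal Q$ be the set of powers of two in $[1/(8n),1/4]$, and let $\kappa$ be a polylog integer.

> **Algorithm 3: $\mathsf{Block}$**
> 1. Choose $q\in\mathcal Q$ uniformly, and put $q_i=2^{i-I}q/(2\kappa)$ for $1\le i\le I$.
> 2. Independently give each item of $V'$ at most one label $(i,k)$, where $1\le k\le\kappa$. Label $(i,k)$ has probability $q_i/\kappa$. Let $H_{i,k}$ be the items of $N$ with this label.
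> 3. Put $R_0=\emptyset$ and $R_i=\bigcup_k\mathsf{QS}(R_{i-1},H_{i,k})$.
> 4. Return a $(\lambda/\kappa)$-sample $P$ of $P_0=R_I\cap H_{I,1}$.

$\mathsf{Block}$ makes $\tau\cdot\mathrm{polylog}$ queries. Call $P$ *valid* if $g(P|\emptyset)\ge(1-\xi)a|P|$. With $\hat g(T)=\mathbb E_D\,g(T\cup D)$, call $o\in P\cap U$ *$q$-redundant* if
$$\partial_o\hat g(T)-\mathbb E\,\partial_o\hat g(T\cup U(q))\ge\Delta/(40I)\qquad\text{for all }T\subseteq P.$$
Let $U^+=\{e\in N:g(e|\emptyset)>a+2\Delta\}$ and $M=\sum_{e\in U}g(e|\emptyset)^++\mathbb Eg(D)$.

**Lemma 6.** *Let $\Lambda$ be polylog. Suppose that $0<|U|\le4|U^+|$ and $M+a|U|\le\Lambda\Delta|U|$. For a large enough polylog $\kappa$, one of the following holds.*

*a) With probability at least $1/80$, at least $|U^+|/80$ items $e\in U^+$ have $g(e|D)\le a+2\Delta$.*

*b) With probability at least $1/\mathrm{polylog}$, $P$ is valid and $|P\cap U^+|\ge|U|/\mathrm{polylog}$.*

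*c) For some $q\in\mathcal Q$, with probability at least $1/\mathrm{polylog}$, $P$ is valid and has at least $q|U|/\mathrm{polylog}$ items that are $q$-redundant.*

*None of these polylog factors depends on $\tau$.*

### 4.3 $\mathsf{QTG}$ Algorithm

$\mathsf{QTG}$ takes a non-negative submodular $h$ on $V'$, *working costs* $\tilde c$, a working budget $b$ and a number $M_0$. We require that for all $e\in V'$ and $T\subseteq V'$,
$$\tilde c(e)\le\epsilon b/4,\qquad c(e)/B\le\tilde c(e)/b,\qquad h(T)\le M_0(1+c(T)/B).\tag{5}$$

> **Algorithm 4: $\mathsf{QTG}$, Quantum Threshold Greedy**
> 1. Round each $\tilde c(e)$ up to a number $\hat c(e)=(\xi b/n)(1+\xi)^i$ with integer $i\ge0$. Set $A=W=\emptyset$.
> 2. Let $\sigma$ decrease by factors of $1+\xi$, from $2nM_0/(\xi b)$ to its first value at most $\xi M_0/b$. For each $\sigma$ and each rounded cost $c_0$ (a *stage*), make polylog many *attempts*:
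>    - (a) Put $\Delta=\frac{\xi\sigma c_0}{2I(1+\xi)}$ and $a_j=\frac{\sigma c_0}{1+\xi}+2j\Delta$. Choose $j\in\{0,\dots,I-1\}$ uniformly. Run $\mathsf{Block}$ with $a=a_j$, $g=h(A\cup\cdot)$ and $N=\{e\notin W:\hat c(e)=c_0\}$.
>    - (b) If $P$ is valid, replace it by a valid half while $\hat c(P)>\epsilon b$, and then *offer* it: add it to $W$, and with probability $\xi$ *accept* it into $A$.
>    - (c) Add a fresh $p$-sample of $V'$ to $A$ as *padding*.
> 3. Stop as soon as the accepted blocks have rounded cost at least $b$. Abort, keeping $A$ and $W$, if $\hat c(W)>b/\xi^2$ or if the true cost of the padding would exceed $\xi B$.

A valid half exists by submodularity. We choose $\tau=\sqrt\rho\cdot\mathrm{polylog}$ so that $p$ times the total number of attempts is at most $\xi^2/\rho$.

For $\epsilon b\le t\le b$, let $J_t$ be the set $A$ at the first moment when the accepted rounded cost reaches $t$. If this never happens, let $J_t$ be the final $A$.

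**Theorem 2.** *Under (5), $\mathsf{QTG}$ makes $\sqrt\rho\cdot\mathrm{polylog}$ queries and has the following properties.*

1. *$\tilde c(W)\le2b/\xi^2$, and each item lies in $J_b$ with probability at most $2\xi$.*
2. *$J_t$ is the union of a set of working cost at most $t+\epsilon b$ and a set of true cost at most $\xi B$.*
3. *With probability $1-O(\xi)$, for all $t$ and all $K\subseteq V'\setminus W$ with $\tilde c(K)\le t$,*
$$h(J_t|\emptyset)\ge-\xi M_0,\qquad h(K|J_t)\le\frac{\tilde c(K)}t\,h(J_t|\emptyset)+O(\xi/\epsilon)M_0 .$$

### 4.4 $\mathsf{QKA}$ Algorithm

We first simplify the optimal solution.

**Lemma 7.** *There are a number $b=(1+\epsilon)^i\in[1,B]$ and disjoint $K_1,K_2\subseteq O$ with the following properties.*

1. *$K=K_1\cup K_2$ has $f(K)\ge(1-O(\epsilon))\mathsf{opt}$.*
2. *$|K_1|\le m$, and every item of $K_1$ costs more than $\gamma b$.*
3. *$c(K_2)\le(1-8\epsilon)b$, and every item of $K_2$ costs at most $2\gamma b$.*
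4. *$B-c(K_1)\le2b$, and either $c(K_1)+b\le B$ or $b=1$.*

Let $V_L=\{e:c(e)>\gamma\zeta B\}$, so that $|V_L|=O_\epsilon(\rho)$. We are in the *loose case* if $b>\zeta B$, and in the *tight case* otherwise. A *guess* is a uniformly random choice among a fixed number $O_\epsilon(1)$ of options.

The largest value $f_0$ among $O(\log n)$ uniformly random sets satisfies $f_0/n\le\mathsf{opt}\le8f_0$, except with negligible probability. This follows from [14] and $\max f\le n\cdot\mathsf{opt}$. It gives $O_\epsilon(\log n)$ candidates $\Gamma$, one of which lies in $[\mathsf{opt},(1+\epsilon)\mathsf{opt}]$.

> **Algorithm 5: $\mathsf{QKA}$, Quantum Knapsack Approximation**
>
> For every candidate $\Gamma$ and $b$, run $O_\epsilon(\log n)$ trials of the following steps. Return the best feasible set seen, or $\emptyset$ if there is none.
> 1. Set $Y=Z=\emptyset$, and repeat $m$ times. Guess a positive multiple $y\le\Gamma$ of $\epsilon\Gamma/m$. List the $m/\epsilon$ cheapest items $e\in V_L$ with $f(e|Y)\ge y$, or all of them if there are fewer. Guess one action: skip, add a guessed list item to $Z$, or add a uniformly random list item to $Y$.
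> 2. Run $\mathsf{QTG}$ with $h=f(Y\cup\cdot)$ and $M_0=3\Gamma$.
>    - *Loose case.* Use $V'=\{e:c(e)\le2\gamma b\}$, $\tilde c=c$ and working budget $b$. Guess a multiple $t$ of $\epsilon b$. Set $J=J_t$ and $b_0=(1-7\epsilon)b-t$.
>    - *Tight case.* Use $V'=\{e:c(e)\le\zeta B\}$, $\tilde c=\min\{c,b\}$ and working budget $b'=(m+1)b/\epsilon$. Set $J=J_{b'}$ and $b_0=(1-7\epsilon)b$. Add to $Z$ a guessed subset of $\{e\in W:c(e)>\gamma b\}$.
> 3. Apply amplitude amplification, with $O_\epsilon(\sqrt\rho)$ runs, to the following procedure.
>    - (a) In the tight case, add a uniformly random $r\in V_L$ to $Z$. In both cases, delete from $Z$ the items of $Y\cup J$.
>    - (b) Put $C_2=Y\cup J$. Put $C_1=Y\cup J\cup Z$ in the loose case and $C_1=Y\cup Z$ in the tight case.
>    - (c) On $W_0=\{e\in W:c(e)\le2\gamma b\}\setminus(C_1\cup C_2)$, define $G(S)=\frac12f(C_1\cup S)+\frac12f(C_2\cup S)$. Compute $z=\mathsf{QDA}(G,b_0)$ and draw $S=W_0(z)$.
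>    - (d) Succeed if $C_1\cup S$ or $C_2\cup S$ is feasible and has value at least $(4/9-C\epsilon)\Gamma$, for a suitable absolute constant $C$.

For monotone $f$, use $1/2$ in place of $4/9$.

**Theorem 3.** *For every fixed $\epsilon>0$, $\mathsf{QKA}$ (with $\epsilon$ rescaled) has factor $9/4+\epsilon$ for non-negative submodular $f$. It makes $\sqrt\rho\,\log(2B)\cdot\mathrm{polylog}$ quantum queries. For monotone $f$ the factor is $2+\epsilon$.*

*Proof.* Step 1 consists of $O_\epsilon(1)$ minimum findings over $V_L$. Together with Theorems 1 and 2, this gives the query bound.

Fix the right $\Gamma$, and take $b,K_1,K_2$ from Lemma 7. It suffices to show that a trial succeeds with probability $\Omega_\epsilon(1)$. Below we prescribe each guess as a function of the past. All guesses are right with probability $\Omega_\epsilon(1)$, and conditioning on this leaves the distribution of the other random choices unchanged.

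In the loose case, $K_1\subseteq V_L$. In the tight case, $c(K_1)\ge B/2$, so $K_1$ contains an item $r^*\in V_L$ of cost at least $B/(2m)$.

*Large items.* In Step 1, go through the items $o\in K_1\cap V_L$, omitting $r^*$ in the tight case. Skip $o$ if $f(o|Y)<\epsilon\Gamma/m$. Otherwise let $y$ be $f(o|Y)$ rounded down. If $o$ is listed, put it in $Z$. If it is not, the list is full and all its items cost at most $c(o)$, and we add a random one to $Y$.

Let $K_L$ be the set of processed items not put in $Z$. Then $c(Y)\le c(K_L)$, each item enters $Y$ with probability at most $\epsilon$, and
$$\sum_{o\in K_L}f(o|Y)^+\le f(Y)+\epsilon\Gamma.\tag{6}$$

*Items outside the pool.* Condition (5) holds in both cases, by (2) and the choice of $\gamma$ and $\zeta$. Let $K'=((K_1\setminus V_L)\cup K_2)\setminus W$, and assume that the event in Theorem 2(3) occurs.

In the loose case, guess $t\ge\epsilon b$ with $c(K')\le t\le c(K')+\epsilon b$. Then $b_0\ge c(K_2\cap W)$ and
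$$f(K'|Y\cup J)\le f(J|Y)+O(\epsilon)\Gamma .$$

In the tight case, $W$ has $O_\epsilon(1)$ items of cost above $\gamma b$, and we guess $(K_1\setminus V_L)\cap W$. Since $\tilde c(K')\le(m+1)b=\epsilon b'$,
$$f(K'|Y\cup J)\le O(\epsilon)\Gamma .$$

Each item lies in $Y\cup J$ with probability at most $2\epsilon$. By (4) and Markov's inequality, $f(K\cup Y\cup J)\ge(1-8\epsilon)f(K)$ with probability at least $3/4$. Assume this as well.

*Value.* Consider a run of Step 3, with $r=r^*$ in the tight case, and let $K_0=K_2\cap W_0$. The set $C_1\cap C_2$ is $Y\cup J$ in the loose case and $Y$ in the tight case. Hence (6) and the bounds on $K'$ give
$$f(K\cup Y\cup J)\le f(C_1\cup C_2\cup K_0)+f(C_1\cap C_2)+O(\epsilon)\Gamma .$$
By submodularity, the two values of $f$ on the right sum to at most $f(C_1\cup K_0)+f(C_2)$. They also sum to at most $f(C_2\cup K_0)+f(C_1)$. Averaging these bounds yields
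$$(1-O(\epsilon))\,\mathsf{opt}\le G(K_0)+G(\emptyset).$$

We have $c(W_0)=O_\epsilon(b)$, so (2) gives a bound $G\le M=O_\epsilon(\Gamma)$. Choose the constant $\eta$ so that $\eta c(W_0)\le\epsilon b$ and $\eta M\le\epsilon\Gamma$. Theorem 1 then gives $\mathbb EG(S)\ge(4/9-O(\epsilon))\mathsf{opt}$.

*Feasibility.* Given $z$, the variance of $c(S)$ is at most $2\gamma b^2$. So $c(S)>b_0+2\epsilon b$ has probability at most $2\epsilon$. By (2) and Cauchy–Schwarz, this event contributes $O(\epsilon)\mathsf{opt}$ to $\mathbb EG(S)$. Outside it, both candidates are feasible:

- In the loose case, each costs at most $c(K_1)+(t+\epsilon b+\xi B)+b_0+2\epsilon b\le c(K_1)+b$.
- In the tight case, $c(e)\le\tilde c(e)\zeta B/b$ on $V'$. Thus $c(J)\le2b'\zeta B/b+\xi B\le B/(2m)\le c(r^*)$. Both $C_1$ and $C_2$ therefore cost at most $c(K_1)$, and $c(S)\le b$.
- If $b=1$, no item costs at most $2\gamma b$, so the additional budget $b$ is not used.

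Feasible values are at most $\mathsf{opt}$, so such a run succeeds with probability at least $\epsilon$ when $C$ is large enough. Including the choice of $r$, the procedure succeeds with probability $\Omega_\epsilon(1/\rho)$. Amplification makes this probability constant. The monotone case is identical. ∎

## 5 Lower Bounds

**Theorem 4.** *Fix any costs and budget with $\rho\ge2$. A quantum algorithm with factor $\alpha$ on all monotone submodular functions needs $\tau\ge\sqrt\rho/(144\alpha)-1$ queries.*

*Proof.* Put $k=\sqrt\rho/(\tau+1)$. We may assume $k\ge1$. For $X=V(1/\rho)$, let
$$f_X(S)=\min\{B,\ c(S\cap X)+c(S)/k\}.$$
We have $\mathbb Ec(X)=B$ and $\mathbb Ec(X)^2\le2B^2$. By the Paley–Zygmund inequality, $c(X)\ge B/2$ with probability at least $1/8$. In that event $X$ has a feasible subset of cost at least $B/2$. Hence $\mathbb E\,\mathsf{opt}\ge B/16$.

Treat the output $S$ as query $\tau+1$. Let $m_{e,t}$ be the probability, under the oracle $f_{X-e}$, that query $t$ contains $e$ and costs at most $kB$. The oracles $f_{X-e}$ and $f_{X+e}$ agree on all other sets, so the hybrid argument gives
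$$\Pr[e\in S\mid e\in X]\le\mathbb E\Big(2\sum_t\sqrt{m_{e,t}}\Big)^2\le4(\tau+1)\sum_t\mathbb Em_{e,t}.$$
Since $\Pr[e\notin X]\ge1/2$, we have $\sum_ec(e)\mathbb Em_{e,t}\le2kB$ for every $t$. Therefore
$$\frac B{16\alpha}\le\mathbb Ef_X(S)\le\frac Bk+\frac{8(\tau+1)^2kB}\rho=\frac{9(\tau+1)B}{\sqrt\rho}.\qquad∎$$

**Theorem 5.** *For every fixed $\alpha<9/4$, factor $\alpha$ requires $\Omega(\sqrt n)$ quantum queries on some instances with $\rho\le2$ and integer costs $O(n^2)$. For monotone functions the same holds for every fixed $\alpha<2$.*

*Proof.* The ground set consists of an item $r$, a set $X$ of $2d$ items of cost $1$, where $d=\lfloor n/4\rfloor$, and a set $E$ of the remaining items, each of cost $n$. Put $B=c(X\cup E)$ and $c(r)=B-n-d$. A feasible set that contains $r$ has at most one item of $E$.

Choose a uniform item $e^*\in E$ and a uniform bisection $X_1,X_2$ of $X$. For a set $S$, let $x=|S\cap X_1|/d$ and $y=|S\cap X_2|/d$. Define
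$$\varphi=\tfrac14(x+y)^2-\tfrac14\big((|x-y|-\epsilon)^+\big)^2,\qquad u=\mathbf1[r\in S]+\min\{1,\ \epsilon|S\cap E|+\mathbf1[e^*\in S]\},$$
$$f(S)=x+y-2\varphi+(1-\varphi)\,u .$$

The partial derivatives of $\varphi$ are non-negative and nondecreasing in both variables, and $xy\le\varphi\le(x+y)/2$. So $x+y-2\varphi$ is submodular with values in $[0,1]$, and $1-\varphi$ is non-negative, nonincreasing and submodular. The function $u$ is non-negative, nondecreasing and submodular on the other items. Hence $f$ is submodular with values in $[0,3]$. The set $X_1+r+e^*$ is feasible and has value at least $3-2\epsilon$.

Let $\bar f$ be obtained by deleting the second term of $\varphi$ and the indicator of $e^*$. It does not depend on the hidden choices. With $s=(x+y)/2$, every feasible set satisfies
$$\bar f(S)\le2s-2s^2+(1-s^2)(1+\epsilon)\le4/3+\epsilon .$$

For a fixed $S$, we can have $f(S)\ne\bar f(S)$ only if $|x-y|>\epsilon$, or if $e^*\in S$ and $|S\cap E|<1/\epsilon$. This has probability at most $\beta=O_\epsilon(1/n)$. After $\tau$ queries, the hybrid argument bounds the expected distance between the states under $f$ and $\bar f$ by $2\tau\sqrt\beta$. The output therefore satisfies
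$$\mathbb Ef(S)\le4/3+\epsilon+3(\beta+4\tau\sqrt\beta).$$
For $\epsilon$ small in terms of $\alpha$, reaching $(3-2\epsilon)/\alpha$ forces $\tau=\Omega(\sqrt n)$.

For the monotone statement take $f=u$. The two values to compare are then $2$ and $1+\epsilon$. ∎

## 6 Conclusions

Up to logarithmic factors, a constant-factor approximation of $\mathsf{SMK}$ costs $\sqrt{c(V)/B}$ quantum queries. The infimum of the factors guaranteed at this cost is $9/4$, and it is $2$ for monotone objectives. We do not know whether $\tilde O(\sqrt n)$ queries suffice for factors between $2.155$ and $9/4$, or how many queries the factor exactly $9/4$ needs.

# Appendix

## A Proofs of $\mathsf{QDA}$ Algorithm

**Proof of Lemma 3.** Move from $o$ to $y$ on the same schedule as $z^\pm$. This path lies between $z^-$ and $z^+$, so
$$\Phi(o)-\Phi(y)\le\sum_e\big(o_e(1-y_e)a_e+(1-o_e)y_eb_e\big)=\langle v,o-x\rangle+\sum_e(x_ev_e+y_eb_e).$$
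Since $x_e(1-y_e)=y_e$,
$$x_ev_e+y_eb_e=y_ea_e+x_e(1-x_e)\cdot(1-y_e)b_e .$$
The terms $y_ea_e$ sum to $\Phi(y)-\Phi(\mathbf0)$.

Let $k_j$ be the value of $x_e(1-x_e)$ on group $j$, and let $\Phi_j$ be the value on $z^+$ after that group has moved. The remaining terms sum to $\sum_jk_j(\Phi_j-\Phi_{j-1})$. The $k_j$ are nondecreasing in $[0,1/4]$ and the $\Phi_j$ are non-negative. Summation by parts therefore bounds this sum by $\Phi(y)/4$. If $\Phi$ is monotone, then $b_e\le0$ and the sum is at most $0$. ∎

**Proof of Lemma 4.** Put
$$u_e=\mathbb E\,\partial_eG(W(\eta/2))^++\mathbb E\,\partial_eG(W(1-\eta/2))^-+M/n .$$
Submodularity gives $|\partial_eF|\le u_e$ on the box, and (1) gives $\sum_eu_e\le4M/\eta+M$.

Let $X=\partial_eG(W(z))$. A $z$-sample can be coupled to contain two independent $(\eta/2)$-samples. It can also be coupled to lie inside two independent $(1-\eta/2)$-samples. Markov's inequality thus gives $\Pr[|X|>t]\le(u_e/t)^2$. Consequently
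$$\Big|\mathbb EX-\frac{\mathbb E\sin\omega X}\omega\Big|\le\int_0^\infty(1-\cos\omega t)\frac{u_e^2}{t^2}\,dt\le2\omega u_e^2 .$$

Let $\beta=\eta^2/12$. For each power of two $\omega\in[\beta/(6M),\beta n/M]$, use Lemma 2 to estimate $\mathbb E\sin\omega X$ within $\beta^2$ for all $e$ at once. Divide the estimate by $\omega$, and take the interval of radius $3\beta^2/\omega$ around the result. This interval contains $\mathbb EX$ whenever $\omega\le\beta/u_e$.

For each $e$, intersect the intervals in order of increasing $\omega$, and return a point of the last nonempty intersection. This point shares with $\mathbb EX$ an interval with $\omega>\beta/(2u_e)$. Its error is therefore at most $12\beta u_e$. ∎

## B Proofs of $\mathsf{QS}$ Algorithm

**Lemma 8.** *Let $A_t,A_t'$ be isometries from a system to the system and a fresh environment, with $A_t^\dagger A_t'$ Hermitian. One process applies $A_t$ at step $t$. A second process, from the same pure initial state, applies $A_t$ or $A'_t$ with probability $1/2$ each. Environments and coins are discarded.*

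*Let $\psi_t$ be the purified state of the first process, and let $E=\sum_t\|(A_t-A_t')\psi_{t-1}\|^2$. Then the outcomes of any final measurement on the two processes differ by at most $\sqrt E$ in total variation.*

*Proof.* Put $P_t=(A_t+A_t')/2$ and $Q_t=(A_t-A_t')/2$. The hypothesis gives $P_t^\dagger Q_t=0$.

The second process maps $\varrho$ to $P_t\varrho P_t^\dagger+Q_t\varrho Q_t^\dagger$. Its state therefore dominates, in the positive semidefinite order, the reduced state of $\phi_t=P_t\cdots P_1\psi_0$. We have
$$\psi_t-\phi_t=P_t(\psi_{t-1}-\phi_{t-1})+Q_t\psi_{t-1},$$
and the two summands are orthogonal. At the end, $\|\psi-\phi\|^2\le E/4$. For every projector $\Pi$ it follows that $\|\Pi\psi\|^2-\|\Pi\phi\|^2\le2\|\psi-\phi\|\le\sqrt E$. ∎

**Idealization.** An item of $H\setminus U$ has mean score at most $0.01$ in every batch. We analyze the process in which such items are flagged whenever they are present. Step 2(b) is controlled on the item qubits, and on each basis state this change has negligible norm. So its total effect is negligible.

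After the change, the qubits of $H\setminus U$ are measured and reset in every round. Their present items form a fresh classical $p$-sample $D_H$ of $H\setminus U$, and the output lies in $U$.

**Proof of Lemma 5.**

*Step 1: the scores hardly depend on $D_H$.* For $e\in S\subseteq R\cup(H\cap U)$, let $\phi_e(S)$ be the mean score of $e$ in the batch $S\cup D_H$, averaged also over $D_H$. We claim that the score is within $\nu$ of $\phi_e(S)$, except with negligible probability.

Fix $\mu$ and let $k=\lfloor1/(2\lambda)\rfloor$. Couple $k$ independent $(\mu p)$-samples of $H\setminus U$ inside $D_H$, item by item. Given $D_H$, each of them is distributed as $D_H(\mu)$. So the mean score given $D_H$ and $\mu$ is a conditional expectation of an average of $k$ independent variables in $[0,1]$.

By Jensen's inequality, it obeys Hoeffding's bound on the moment generating function, and so does its average over $\mu$. A deviation of $\nu/2$ thus has probability at most $2e^{-k\nu^2/2}$. This proves the claim.

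We also have $|\phi_e(S)-\phi_e(S-o)|\le2\lambda\le\nu$ for $o\ne e$.

*Step 2: leakage in one round.* Suppose that the part of the batch in $U$ is $S$. Let $\Xi(S)$ be the unit vector left in the discarded registers. These hold $D_H$, the coins of Step 2(b) in purified form, the test qubits and the flags. All inner products $\langle\Xi(S),\Xi(S')\rangle$ are real, because of the conjugation coin. We show that, up to a negligible term,
$$\sum_{o\in S\cap R}\|\Xi(S)-\Xi(S-o)\|^2\le O(L/\Delta)\sum_{e\in S\cap H}w_e(Q)\Pr[e\text{ is flagged}\mid S].\tag{7}$$

Let $X=\{e\in S\cap H:\beta_e\ge\phi_e(S)-2\nu\}$. This set is independent of $D_H$ and of all $\mu_j,\omega_j$. By Step 1, no item of $S\setminus X$ is flagged, for $S$ or for $S-o$, except with negligible probability. We may therefore compute flags in $S$ only for the items of $X$.

Conversely, $e$ is flagged, up to negligible error, when $\beta_e>\phi_e(S)+\nu$. The exponential tail of $\beta_e$ gives
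$$\Pr[e\in X]\le \exp(3)\,\Pr[e\text{ is flagged}\mid S]+\text{negligible}.\tag{8}$$

Fix the coins and $o\in S\cap R$. Let $T_j$ be the subset of the batch encoded in test $j$. The phase operator with $o$ in the batch equals the one without $o$, multiplied by
$$\exp\Big(i\sum_j\omega_j\mathbf1[o\in T_j]\,(\partial_og(T_j)-\bar a)\Big).$$
The same expression with $T_j\setminus X$ in place of $T_j$ does not act on the test qubits of $X$. It commutes with the flag computation, so it cancels when the scoring is undone.

Divide it out, and fix a basis value of the test qubits outside $X$. By submodularity, the remaining factor differs from the identity in operator norm by at most
$$x_o=\sum_j\omega_j\mathbf1[o\in T_j]\,\big(\partial_og(T_j\setminus X)-\partial_og(T_j\cup X)\big).$$
This factor occurs twice. Up to a negligible term, we get
$$\|\Xi(S)-\Xi(S-o)\|^2\le\mathbb E\min\{2,2x_o\}^2\le4\,\mathbb Ex_o.$$

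Let $C=(S\cup D_H)\setminus X$ and $\Psi(\mu)=\mathbb E\,g(X|C(\mu))$. Then
$$-\Psi'(\mu)=\sum_{o\in C}\mathbb E\big[\partial_og(C(\mu))-\partial_og(C(\mu)\cup X)\big],$$
and every term is non-negative. For $\mu$ uniform in $[\lambda,2\lambda]$,
$$\mathbb E[-\mu\Psi'(\mu)]\le2(\Psi(0)-\Psi(1))\le2\sum_{e\in X}\big(g(e|\emptyset)^++\partial_eg(Q\cup D_H)^-\big).$$
Thus $\sum_o\mathbb Ex_o\le2L\cdot\mathbb E\omega\cdot\mathbb E\sum_{e\in X}w_e(Q)$. Together with (8), this proves (7).

*Step 3: leakage over all rounds.* Fix the activities. Let $S_t$ be distributed as the part of the batch in $U$ in round $t$, and put
$$E_o=\sum_t\mathbb E\big[\mathbf1[o\in S_t]\,\|\Xi(S_t)-\Xi(S_t-o)\|^2\big].$$
A rotation raises the probability that an item is present by at most $\theta$. A reset lowers it by the probability of a flag. Each item is therefore flagged at most $\tau\theta=\pi/2$ times in expectation. By (7),
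$$\sum_{o\in R}E_o\le O(L/\Delta)\sum_{e\in H\cap U}w_e(Q)+\text{negligible}.\tag{9}$$

*Step 4: switching one helper off.* Fix $o\in R$ and the other activities. Let $\mathcal P_\alpha$ be the output distribution when $\alpha_o=\alpha$, where we also report $o$ if it is present at the end.

For $\alpha=0$, the qubit of $o$ rotates freely to $|1\rangle$. So $\mathcal P_0$ is the law of $\mathsf{QS}(R-o,H)+o$. If $o$ is safe for $Q$, then $\phi_o(S)\ge0.89$ for every $S$, so as a member of $H$ it would be flagged with negligible probability. Hence $\mathcal P_1$ is negligibly far from the law of $\mathsf{QS}(R-o,H+o)$.

Apply Lemma 8. Let $A_t$ be a round with activity $\alpha$, and let $A_t'$ draw the same coins but leave $o$ inactive. Up to conjugation by the rotation, $A_t^\dagger A_t'$ is diagonal with real entries, so it is Hermitian. The even mixture of the two is a round with activity $\alpha/2$. The distance between $\mathcal P_\alpha$ and $\mathcal P_{\alpha/2}$ is therefore at most $\sqrt{E_o}$, evaluated at $\alpha_o=\alpha$.

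Sum this over the $1+1/\nu$ possible activities. The remaining distance to $\mathcal P_0$ is at most $\tau2^{-1/\nu}$, which is negligible. Since the activities are uniform,
$$\delta_o(R-o,H)\le(1+1/\nu)\,\mathbb E\sqrt{E_o}+\text{negligible}.$$
Cauchy–Schwarz and (9) complete the proof. ∎

In $\mathsf{Block}$, let $Q$ be the set of labelled items of $U$. Given $q$, it is a sample of $U$ of rate at most $q/\kappa$. Neither $w_e(Q)$ nor $s_e(Q)$ depends on the label of $e$. By (1),
$$\sum_{e\in U}\mathbb Ew_e(Q)\le M+2\,\mathbb Eg(Q\cup D)\le3M.\tag{10}$$

**Lemma 9.** *Fix $q$ and assume $M+a|U|\le\Lambda\Delta|U|$. Suppose that each item of $X\subseteq U\cap N$ is unsafe for $Q$ with probability at most $1/\kappa$. Then*
$$\mathbb E|P_0\cap X|\ge\frac{q_I}\kappa\Big(|X|-\mathrm{polylog}\cdot|U|\sqrt{\Lambda/\kappa}\Big),$$
*where the polylog factor does not depend on $\kappa$.*

*Proof.* Fix $o\in X$ and the labels of the other items. Compare the law of $R_i$ when $o$ has a uniformly random label $(i,\cdot)$ with the law of $R_i+o$ when $o$ is unlabelled. Let $d_i(o)$ be their total variation distance, averaged over the other labels.

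With probability $1-O(n^{-2})$, no other item has a label $(1,\cdot)$. A safe item that is searched alone is found, up to negligible error. So $d_1(o)\le2/\kappa$.

If $o$ has label $(i+1,k)$, then $R_i$ has the same law as when $o$ is unlabelled, and only one call of the next step involves $o$. Thus $d_{i+1}(o)$ is at most the mean of $\delta_o(R_i,H_{i+1,k})$ with $o$ unlabelled. Passing to the law in which $o$ has a label $(i,\cdot)$ costs at most $d_i(o)$. Therefore
$$d_{i+1}(o)\le d_i(o)+\frac1{q_i}\,\mathbb E\big[\mathbf1[o\in R_i]\,\delta_o(R_i-o,H_{i+1,k})\big],$$
where the expectation is unconditional and $k$ is uniform.

Sum over $o\in X$. The unsafe items contribute at most $|X|/\kappa$. We have $\mathbb E|R_i|\le q_i|U|$. By (10), the expected weight of $H_{i+1,k}\cap U$ is at most $6Mq_i/\kappa$. By Lemma 5 and Cauchy–Schwarz, the safe items contribute at most $\mathrm{polylog}\cdot\sqrt{|U|M/(\kappa\Delta)}$.

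After $I$ steps, $\sum_od_I(o)\le\mathrm{polylog}\cdot|U|\sqrt{\Lambda/\kappa}$. By symmetry in $k$, we have $\Pr[o\in P_0]\ge(q_I/\kappa)(1-d_I(o))$. ∎

**Proof of Lemma 6.** Suppose that half of the items of $U^+$ have $s_o(\emptyset)<0.95$. Each of them has $g(o|D)<a+2\Delta$ with probability above $0.05$. The expected number of such items is then at least $|U^+|/40$, which gives a). So assume that half of $U^+$ has $s_o(\emptyset)\ge0.95$, and consider only those items.

*Choice of $q$.* Let $y_o(q)$ be the largest $y$ with $\Pr[s_o(U(q))\ge y]\ge1/2$. Take $q_*\in\mathcal Q$ with $1/8<q_*|U|\le1/4$. The sample $U(q_*)$ is empty with probability at least $3/4$, so $y_o(q_*)=s_o(\emptyset)$.

Let $q(o)$ be the smallest $q\in\mathcal Q\cap[q_*,1/8]$ with
$$y_o(2q)\le y_o(q)-1/(20I),$$
and let $q(o)=1/4$ if there is none. Then $y_o(q(o))\ge0.9$. Some value $q$ equals $q(o)$ on a set $X$ with $|X|\ge|U|/(8I)$. $\mathsf{Block}$ chooses this $q$ with probability at least $1/I$, and we condition on that choice.

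*Good items.* Call $o\in X$ *good* if $s_o(Q)\ge y_o(q)$. Good items are safe, and by (3) each $o\in X$ fails to be good with probability at most $1/\kappa$. Put $\bar q=q_I\lambda/\kappa^2$. For large $\kappa$, Lemma 9 shows that $P$ contains at least $\bar q|X|/2$ good items in expectation.

*Validity.* Every $e\in P_0$ scored at least $1/4$ in a final batch that contained $P_0$. Except with negligible probability, it therefore satisfies $\Pr[\partial_eg(P_0(\lambda))>a]\ge1/5$. By (3), $\partial_eg(P)\le a$ has probability at most $2/\kappa$ given $P_0$. Moreover, $a-\partial_eg(P)\le a+w_e(Q)$ always holds.

By (10), the deficit $Z=\sum_{e\in P}(a-\partial_eg(P))^+$ thus satisfies
$$\mathbb EZ\le(2\bar q/\kappa)(a|U|+3M),$$
up to a negligible multiple of $\Delta$. Since $g(P|\emptyset)\ge a|P|-Z$, an invalid $P$ has $|P|<Z/(\xi a)$. For large $\kappa$, invalid blocks contribute at most $\bar q|X|/4$ to $\mathbb E|P|$.

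Let $Y$ be the number of good items of $P$ if $P$ is valid, and $0$ otherwise. Then $\mathbb EY\ge\bar q|U|/(32I)$. Also $Y$ is dominated by a binomial variable of mean $\bar q|U|\ge1/\mathrm{polylog}$. By the Paley–Zygmund inequality, $Y\ge q|U|/\mathrm{polylog}$ with probability at least $1/\mathrm{polylog}$.

*Conclusion.* If $q=1/4$, this is b). Otherwise, let $o\in P$ be good and let $T\subseteq P\subseteq Q$. Then $s_o(T)\ge y_o(q)$, while $s_o(T\cup U(2q))\le y_o(2q)$ with probability at least $1/2$. Since $x-x'\ge\Delta(\psi(x)-\psi(x'))$ for $x\ge x'$, the item $o$ is $2q$-redundant. This is c). ∎

## C Proof of $\mathsf{QTG}$ Algorithm

**Proof of Theorem 2.** Each item is offered at most once, and it enters the padding with probability at most $\xi^2$. Together with the stopping rules, this gives properties 1 and 2. By (5), we always have $c(A)\le3B$. Hence $h(T)$ and $\mathbb Eh(T\cup D)$ are $O(M_0)$ for every $T\subseteq A$ and every $p$-sample $D$.

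Let $s$ be the number of stages. Call a stage *finished* when at most $\xi M_0/(s\sigma c_0)$ items of $N$ have gain above $\sigma c_0$. Positive parts of gains never increase, so a finished stage stays finished.

Call the items left above $\sigma c_0$ at the end of a stage *exceptional*. When an item first becomes exceptional, its gain is at most $(1+\xi)\sigma c_0$. So as long as all earlier stages have finished:

(∗) The positive gains of the exceptional items sum to at most $2\xi M_0$. Every other item $e\notin W$ has gain at most $(1+\xi)\sigma\hat c(e)$.

*Every stage finishes.* We show that polylog attempts finish a stage or end the run, except with negligible probability.

Let $U_j=\{e\in N:h(e|A)>a_j\}$ for $0\le j\le I$. These sets only shrink. In an unfinished stage $U_I\ne\emptyset$, so some $j$ has $|U_j|\le2|U_{j+1}|$. Start an *epoch* by fixing such a $j$ and freezing $U=U_j$. End the epoch when $|U_{j+1}|$ has halved. A stage has $O(I^2)$ epochs.

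During an epoch, $|U|\le4|U_{j+1}|$ and $\sigma c_0|U|>\xi M_0/s$. By (∗),
$$\sum_{e\in U}h(e|A)^++a_j|U|+O(M_0)\le\Lambda\Delta|U|\tag{11}$$
for a polylog $\Lambda$. So Lemma 6 applies whenever an attempt chooses this $j$. Given the past, an attempt therefore does one of the following with probability at least $1/\mathrm{polylog}$:

1. It removes at least $|U|/\mathrm{polylog}$ items from $U_{j+1}$.
2. It offers a block that was halved, and so has rounded cost at least $\epsilon b/3$.
3. It accepts a whole block with at least $q|U|/\mathrm{polylog}$ items that are $q$-redundant, for some $q\in\mathcal Q$.

The first event occurs polylog times per epoch, and the second $O_\epsilon(1)$ times in total.

To count the third, fix $q$. Put $\hat h(T)=\mathbb Eh(T\cup D)$, where $D$ is a $p$-sample of $V'\setminus U$. Let $e_1,\dots,e_k$ be the items added during the epoch, including padding, and let $A_0,\dots,A_k$ be the successive sets. With $Q'=U(q)$, telescoping gives
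$$\sum_i\mathbb E\Big[\mathbf1[e_i\notin Q']\big(\hat h(e_i|A_{i-1})-\hat h(e_i|A_{i-1}\cup Q')\big)\Big]=\mathbb E\hat h(Q'|A_0)-\mathbb E\hat h(Q'|A_k)-q\sum_{i:\,e_i\in U}\hat h(e_i|A_{i-1}).$$
We bound the three terms on the right, signs included.

- The first is at most $q\sum_{e\in U}h(e|A_0)$, by submodularity.
- The second is at most $q\hat h(A_k)$, by Lemma 1.
- The third is at most $q$ times the total size of the negative increments. Since $\hat h(A_k)\ge0$, this total is at most $\hat h(A_0)$ plus the positive increments. By submodularity, that is at most the value of $\hat h$ on a subset of $A_k$, which is $O(M_0)$.

By (11), the right side is $O(q\Lambda\Delta|U|)$. Every term on the left is non-negative, and each occurrence of the third event contributes at least $q\Delta|U|/\mathrm{polylog}$. So it occurs polylog times per epoch.

A Chernoff bound now shows that polylog attempts suffice. Their number does not depend on $\tau$, so the choice of $\tau$ is not circular. The query bound follows.

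*Property 3.* The expected offered cost is $1/\xi$ times the expected accepted cost, so it is at most $2b/\xi$. The expected true cost of the padding is at most $\xi^2B$. By (4), the expected total decrease of $h(A)$ caused by padding is $O(\xi^2M_0)$. So with probability $1-O(\xi)$, the run does not abort, (∗) holds throughout, and padding loses at most $\xi M_0$.

Assume this event, and let $\sigma$ be the threshold at the moment $J_t$ is recorded. By (∗),
$$h(K|J_t)\le(1+\xi)\,\sigma\,\big((1+\xi)\tilde c(K)+\xi b\big)+2\xi M_0 .$$

Suppose the accepted cost reached $t$. Validity of the blocks gives $h(J_t|\emptyset)\ge(1-2\xi)\sigma t-\xi M_0$. In particular $\sigma b=O(M_0/\epsilon)$, and the claim follows.

Otherwise the thresholds were exhausted. Then $\sigma b\le\xi M_0$ and $h(J_t|\emptyset)\ge-\xi M_0$, and the claim follows again. ∎

## D Proof of Lemma 7

Order $O$ greedily by marginal gain, and let $K_1$ consist of the first $m$ items, or all of $O$ if it is smaller. Every other item of $O$ has gain at most $\mathsf{opt}/m$ given $K_1$.

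Discard the $1/\gamma$ most expensive of those other items, or all of them if there are fewer. This loses at most $\epsilon\cdot\mathsf{opt}$. Let $K_2$ be the rest. With $\bar b=B-c(K_1)$, every item of $K_2$ costs at most $\gamma\bar b$.

While $K_1$ has an item of cost at most $\gamma\bar b$, move it to $K_2$ and update $\bar b$, which only increases. Then let $b$ be the largest power of $1+\epsilon$ that is at most $\max\{\bar b,1\}$. All the claims now hold, except that we know only $c(K_2)\le(1+\epsilon)b$.

If $c(K_2)>(1-8\epsilon)b$, then $K_2$ contains $\Omega(1/\epsilon)$ disjoint parts, each of cost between $9\epsilon b$ and $10\epsilon b$. By submodularity, the losses from deleting each part separately sum to at most $f(K)\le\mathsf{opt}$. Delete the part with the smallest loss. ∎
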